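# Robust reconstruction of sparse networks from a small fraction of their nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In most experiments on networks only some nodes are recorded, and the number of missing nodes is unknown. We consider weakly coupled polynomial maps on a graph of bounded degree with $N$ nodes, each at most $R$ links upstream of a recorded node. Under a mixing assumption and two explicit nondegeneracy conditions, one noisy time series of length $O(\ln N)$ determines the whole graph, including the hidden nodes and the links between them. The graph is found in polynomial time, without knowledge of the maps or couplings, and the recorded fraction can be arbitrarily small. For coupling strength $\alpha$, adversarial noise of order $\alpha^{R+1}$ is tolerated for every $N$. The orders of the length and of the noise level are optimal. We verify the assumptions for hyperbolic logistic networks.

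## 1. Introduction

Sparse regression is a standard tool for inferring a network from its dynamics [WLG16, STW18]. Pereira, Roque dos Santos and van Strien [PRS23] analysed it by ergodic theory. For mixing polynomial networks with a nearly product invariant measure, their Ergodic Basis Pursuit needs a time series whose length is logarithmic in the network size. However, a regression needs the state of every node, since otherwise the library cannot be evaluated.

Much less is known when nodes are hidden. Linear networks then cannot be recovered without extra assumptions [GW08, Tyl26]. For nonlinear networks there are methods that detect a hidden node [SLWD14], count hidden variables [HCPT19], or infer hidden links after training on complete trajectories [GWZH26]. Embedding and observability theory concern hidden states rather than an unknown graph [Tak81, Jol12, BS24], and noise can be strongly amplified [GBS18]. Identifiability theorems use the exact response to external inputs, with either the nonlinearity [AS93] or the graph [VH24] known. We know of no earlier guarantee for an unknown hidden graph of coupled maps from finitely many noisy measurements.

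Here we prove that a time series of logarithmic length still suffices when most nodes are hidden. First we show that one time window of bounded length reveals the graph around a recorded node. Then we assemble these local pictures, using the hidden trajectories as fingerprints. The nodes may be identical and the graph may have any symmetry.

## 2. Dynamics on complex networks

As in [PRS23], we study

$$x_i(t+1)=f_i(x_i(t))+\alpha\sum_{j=1}^N A_{ij}\,h_{ij}(x_i(t),x_j(t)),\qquad i=1,\dots,N. \tag{1}$$

Here $\alpha>0$, $A_{ij}\in\{0,1\}$ and $A_{ii}=0$. We write $j\to i$ when $A_{ij}=1$ and call this directed graph $G$. The initial condition is random, and the trajectory stays in $M^N$ for a compact interval $M$. We use four assumptions.

*(i) Nondegenerate library.* Fix $r\ge2$. A polynomial over a field of characteristic zero is *admissible* if it has degree exactly $r$ and is not affinely conjugate, over the algebraic closure, to $x^r$ or to plus or minus the Chebyshev polynomial. A triple $(f_i,f_j,h)$ is *admissible* if $f_i$ and $f_j$ are, $h$ has total degree at most $r$, and there is no constant $c$ with

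$$\partial_2h(x,y)=c\,\big(f_j'(y)-f_i'(x)\big). \tag{2}$$

We assume that the maps $f_i$, and the triples $(f_i,f_j,h_{ij})$ for $j\to i$, lie in fixed compact semialgebraic sets $\mathcal F$ and $\mathcal H$ of admissible real maps and triples.

*(ii) Sparse network with nearby sensors.* All in-degrees and out-degrees are at most $\Delta\ge1$. The recorded nodes are called *sensors*. Every node has a directed path of length at most $R$ to a sensor. We put

$$L=R+1,\qquad b=1+\Delta+\dots+\Delta^L.$$

*(iii) Mixing in time.* Let $\nu=\prod_i\nu_i$ be a product probability measure on $M^N$ with $\nu_i(I)\le K_0|I|^\beta$ for all intervals $I$. A *test* is a time $t$ together with a Lipschitz function $\psi:M^N\to[0,1]$ that depends on at most $b^3$ nodes. Write $\|\psi\|=1+\operatorname{Lip}\psi$. We assume that, for each integer $g\ge1$,

$$\mathbb E\prod_a\psi_a(x(t_a))\le\prod_a\Big(\int\psi_a\,d\nu+(\zeta+K_0e^{-\gamma g})\|\psi_a\|\Big) \tag{3}$$

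for every finite family of tests whose times are pairwise at least $g$ apart. The positive constants $K_0,\beta,\gamma,\zeta$ do not depend on $N$.

This is a uniform version of the mixing and near product assumptions of [PRS23]. Indeed, let $\mu$ be invariant, with correlations bounded by $K_0e^{-\gamma t}\|\psi\|\|\varphi\|_{L^1(\mu)}$ and with $|\int\psi\,d\mu-\int\psi\,d\nu|\le\zeta\|\psi\|$. Then (3) follows by removing the earliest factor repeatedly.

*(iv) Mixing in space and time.* Inequality (3) holds whenever any two of the tests either have times at least $g$ apart or depend on disjoint sets of nodes. We need this only when distances to the sensors fail to tell the nodes apart.

## 3. Reconstruction problem

The data are

$$\tilde x_s(t)=x_s(t)+z_s(t),\qquad |z_s(t)|\le\xi,\qquad 0\le t\le n, \tag{4}$$

for the sensors $s$. The noise may be chosen by an adversary who knows the trajectory. We want to find $G$ up to renaming the hidden nodes, so all graph isomorphisms below fix the sensors.

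Let $S$ be a nonempty set of at most $b^2$ sensors. The *depth* $d(i)$ is the length of a shortest directed path from $i$ to $S$. The *view* $G_S$ consists of the nodes of depth at most $L$ and the links that end at depth less than $L$. It has at most $b^3$ nodes. We write $G_s$ for $G_{\{s\}}$.

**Definition 1 (Model).** A *$\delta$-model* $X$ over $S$ on a window $[t_0,t_0+T]$ consists of:

- a loopless directed graph containing $S$, with in-degrees at most $\Delta$, which equals its own view;
- maps and couplings from $\mathcal F$ and $\mathcal H$;
- states $x_i(t)\in M$ that satisfy (1) at node $i$ with error at most $\delta\alpha^{L-d(i)}$.

It *fits* the data if $|x_s(t)-\tilde x_s(t)|\le\delta\alpha^L$ on the window for all $s\in S$. Its *weight* is

$$w(X)=\sum_{m=0}^L\#\{i:d(i)\le m\}.$$

The true trajectory on $G_S$ is a fitting $\delta$-model once $\xi\le\delta\alpha^L$ and $\alpha\Delta\sup|h_{ij}|\le\delta$. We call it the *true model*.

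**Definition 2 (Good model).** The library matrix $\Phi(X)$ has entries $\phi(x(t))$. Here $t$ runs over the window, and $\phi$ runs over the monomials of degree at most $T$ in all nodes of $X$. The model is *$\kappa$-good* if every minor of $\Phi(X)$ has absolute value at least $\kappa$.

The *signature* of a node lists the sensors that it reaches in at most $L$ steps, together with the distances. The sensors *resolve* $G$ if different nodes have different signatures.

## 4. Main results: informal statements

A model can always be padded with redundant nodes, but we show that a padded model is never good. We therefore search for the *heaviest good model that fits the data*. There are three main results: (I) this search finds the view; (II) the views can be assembled into $G$ from $O(\ln N)$ samples; (III) the views survive random noise of any size.

### 4.1. Reconstructing a view

> **Theorem 1 (One window determines the view).** There is a window length $T$, depending only on $r,\Delta,R$, such that for weak coupling and small $\delta$ no good fitting model is heavier than the true model. If it has the same weight, it has the true graph.

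Two models of equal weight with the same output have conjugate linearizations. At order zero in $\alpha$, this conjugacy must match nodes with nodes. At order one, a link present in only one model would solve a cohomological equation, and this forces (2).

### 4.2. Reconstructing the network

> **Theorem 2 (The whole network is reconstructed).** Let $\alpha$ and $\zeta$ be small, $\xi\le\delta\alpha^{R+1}$ and $n\ge K_1\ln(2N/\lambda)$. Under (i), (ii) and (iv), the graph $G$ is found in polynomial time with probability at least $1-\lambda$. If the sensors resolve $G$, then (iii) can replace (iv).

The views alone need not determine $G$. Compare a hidden directed cycle of length $2p$ with two hidden cycles of length $p$. In each case let $p$ sensors read pairs of opposite, respectively corresponding, nodes. For large $p$, all views of these two networks agree. To separate them we follow the hidden trajectories from one sensor to the next, along windows found by a percolation argument.

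**Remark 1 (Number of sensors).** A connected undirected graph with $N\ge R+1$ nodes satisfies (ii) with at most $N/(R+1)$ sensors [MM75]. On a ring, one node in $2R+1$ is enough. Even for $R=0$, the admissible noise does not shrink with $N$, whereas the error bound of [PRS23] grows polynomially in $N$.

### 4.3. Robust reconstruction

> **Theorem 3 (Random noise of any size).** For independent bounded noise of known law and arbitrary size, $O(\ln N)$ samples still determine the view of every sensor. They determine $G$ if the sensors resolve it.

Proposition 3 shows that the orders $\ln N$ and $\alpha^{R+1}$ in Theorem 2 are optimal, and that the couplings (2) must be excluded.

### 4.4. Example: coupled logistic maps

The map $ax(1-x)$ is admissible unless $a\in\{0,\pm2,4\}$. The couplings $xy$ and $y^2$ used in [PRS23] are admissible, and so are $y$, $y-x$ and $f_j(y)-f_i(x)$.

For $a_i\in[5,6]$, Proposition 2 verifies (iv) on the chaotic repeller, so Theorem 2 is unconditional there. For $a=3.99$, mixing remains an assumption, as it is in [PRS23]. In that case Theorem 2.3 gives an unconditional result from $O(\ln N)$ short bursts, the sampling scheme of [STW18].

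## 5. Mathematical analysis and preliminaries

We treat the limit $\alpha\to0$ algebraically, in a field where $\alpha$ is infinitesimal.

### 5.1. Valued fields

For a valued field $\mathbb K$, let $\mathcal O$ be the valuation ring, $\mathfrak m$ its maximal ideal, and $\mathbf k=\mathcal O/\mathfrak m$ the residue field. We write $\bar z$ for the residue of $z\in\mathcal O$. All residue fields have characteristic zero, and we keep the letters $\mathcal O,\mathfrak m$ in extensions.

The basic example is the ultrapower $\mathbb R^{\mathbb N}/\mathcal U$. There $\mathcal O$ consists of the classes of bounded sequences, and the residue is the limit along $\mathcal U$. All ultrafilters are nonprincipal. We use Łoś's theorem: a first-order statement holds in an ultraproduct exactly when it holds in $\mathcal U$-almost every factor.

An extension is *immediate* if it has the same residue field and value group. In residue characteristic zero, any two maximal immediate extensions of a valued field are isomorphic over it [Kap42]. Fields of Hahn series $\mathbf k((\epsilon^\Gamma))$ are maximal. Hence, if a Hahn field is an immediate extension of $E$, every immediate extension of $E$ embeds in it over $E$.

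**Lemma 1 (Lifting derivations).** *Let $\mathbb K\subset\mathbb K^*$ be algebraically closed valued fields with residue fields $\mathbf k\subset\mathbf k^*$. There is a valued extension $\hat{\mathbb K}$ of $\mathbb K^*$, with residue field $\mathbf k^*$, such that every derivation of $\mathbf k^*$ over $\mathbf k$ is induced by a derivation $D$ of $\hat{\mathbb K}$ over $\mathbb K$ with $D\mathcal O\subset\mathcal O$ and $D\mathfrak m\subset\mathfrak m$.*

*Proof.* The value groups are $\mathbb Q$-vector spaces $\Gamma\subset\Gamma^*=\Gamma\oplus\Gamma'$. A maximal subfield of the valuation ring maps isomorphically onto the residue field. So we may regard $\mathbf k\subset\mathbb K$ and $\mathbf k\subset\mathbf k^*\subset\mathbb K^*$. The unit groups are divisible, so the valuation $v$ has a multiplicative section $p\mapsto\epsilon^p$ with $\epsilon^\Gamma\subset\mathbb K$.

The field $\mathbb K$ is immediate over $\mathbf k(\epsilon^\Gamma)$, so it embeds over this field in $\mathbf k((\epsilon^\Gamma))$. Put $\hat{\mathbb K}=\mathbf k^*((\epsilon^{\Gamma^*}))$ and let $(e_a)$ be a basis of $\mathbf k^*$ over $\mathbf k$. A finite sum $\sum c_{ap}e_a\epsilon^p$ with $c_{ap}\in\mathbb K$ and $p\in\Gamma'$ has valuation $\min(v(c_{ap})+p)$, both in $\mathbb K^*$ and in $\hat{\mathbb K}$. The embedding therefore extends to $\mathbb K(\mathbf k^*,\epsilon^{\Gamma^*})$, and then to its immediate extension $\mathbb K^*$. Finally, let each derivation act on the coefficients of the series. ∎

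### 5.2. Cohomological equations

Let $\mathbf k$ be algebraically closed, and let $f=(f_i)$ be a finite family of admissible maps acting coordinatewise. Let $x(t)=f^t(x(0))$ be an orbit in an extension field, where the coordinates of $x(0)$ are algebraically independent over $\mathbf k$. The same then holds for each $x(t)$.

Put $E_t=\mathbf k(x(t))$. A sequence $c(t)$ is *tame* if $c(t)$ is algebraic over $E_t$ with degree bounded in $t$. Quotients of tame sequences are tame.

**Lemma 2.** *For $i\ne j$, consider*

$$c(t+1)f_j'(x_j(t))=f_i'(x_i(t))\,c(t)+\partial_2h(x_i(t),x_j(t)). \tag{5}$$

*(a) If $h=0$, the only tame solution is zero.*

*(b) If $(f_i,f_j,h)$ is admissible, there is no tame solution.*

Part (a) adapts the classical orbifold argument [Mil06]. The same exceptional maps appear in the classification of invariant varieties in [MS14].

*Proof.* Let $c$ be a tame solution. Since $c(t+1)$ is a nonconstant affine function of $c(t)$ over $E_t\supset E_{t+1}$,

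$$[E_t(c(t)):E_t]=[E_t(c(t+1)):E_t]\le[E_{t+1}(c(t+1)):E_{t+1}].$$

After discarding finitely many times, all these degrees equal some $m$. Then $c(t+1)$ has the same minimal polynomial over $E_t$ and over $E_{t+1}$.

*(b)* Write the mean of the conjugates of $c(t)$ as $u_t(x(t))$, with $u_t$ a rational function of variables $Z=(Z_l)$. Then

$$u_{t+1}(f(Z))f_j'(Z_j)=f_i'(Z_i)u_t(Z)+\partial_2h(Z_i,Z_j).$$

Split $u_t$ into a polynomial $p_t$ in $Z_j$ and a part of negative degree in $Z_j$. The operation $u\mapsto(u\circ f)f_j'$ respects this splitting, so the $p_t$ satisfy the same equation. Hence

$$r\deg p_{t+1}+r-1\le\max(\deg p_t,\,r-1),$$

and $p_t$ is independent of $Z_j$ for large $t$. The coefficient of $Z_j^{r-1}$ in $\partial_2h$ is a constant. Comparing these coefficients shows that $p_t$ is one fixed constant for all large $t$. This gives (2), a contradiction.

*(a)* Suppose $c\ne0$, so that it never vanishes. Taking products of conjugates gives nonzero rational functions with

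$$u_{t+1}(f(Z))f_j'(Z_j)^m=f_i'(Z_i)^mu_t(Z).$$

Write $P=f_i$, and let $e(z)$ be its local degree at $z\in\mathbf k$. Put $\omega_t(z)=1-\operatorname{ord}_{Z_i=z}(u_t)/m$. Then $\omega_t=1$ outside a finite set, and comparing orders gives

$$\omega_t(z)=e(z)\,\omega_{t+1}(P(z)).$$

Let $\chi_t=\sum_z(1-\omega_t(z))$. Summing over fibres and using $\sum_z(e(z)-1)=r-1$, we get $\chi_t-1=r(\chi_{t+1}-1)$. As $m\chi_t$ is always an integer, $\chi_t=1$.

Every point has at least two preimages under $P\circ P$. Otherwise $P$ would have a totally ramified fixed point and be conjugate to $x^r$. So, for large $t$, every $z$ has a $t$-th preimage at which $\omega_0=1$. Therefore $1/\omega_t(z)$ is a positive integer. Now $\chi_t=1$ forces $\omega_t=1/2$ at two points and $\omega_t=1$ elsewhere.

For large $t$, the recursion shows that each critical value of $P\circ P$ is one of these two points. There are at least two critical values, since a sole critical value would have a single preimage. So the two points do not depend on $t$, and we conjugate them to $\pm1$. The recursion now says that the two sides of

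$$(z^2-1)P'(z)^2=r^2\big(P(z)^2-1\big)$$

have the same zeros with multiplicity. Their leading coefficients agree, so they are equal. This is Chebyshev's equation, which contradicts admissibility. ∎

### 5.3. Observability

The next lemma verifies the observability rank condition [HK77] at leading order in $\alpha$. Take a graph that equals its own view, with admissible maps and couplings over $\mathbf k$. Let $J(Z)$ have diagonal entries $f_i'(Z_i)$. Put $J_{ij}=\partial_2h_{ij}(Z_i,Z_j)$ if $j\to i$ and $d(j)=d(i)+1$. All other entries are zero.

**Lemma 3.** *The rows indexed by $S$ of the products $J(f^{\tau-1}(Z))\cdots J(Z)$, $\tau\ge0$, span the whole space over $\mathbf k(Z)$.*

*Proof.* Let $V(Z)$ be the common kernel of these rows, and suppose $V\ne0$. Number the nodes by nondecreasing depth, so that $J$ is upper triangular. Let $j$ be the least index such that $V$ contains a nonzero vector supported in $\{1,\dots,j\}$. There is exactly one such vector $u$ with $u_j=1$. Since $J(Z)$ maps $V(Z)$ into $V(f(Z))$,

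$$J(Z)u(Z)=f_j'(Z_j)\,u(f(Z)).$$

If $l\ne j$ has the same depth as $j$, row $l$ is equation (5) with $h=0$. So $u_l=0$. Also $j\notin S$, because $u$ vanishes on $S$. Hence there is a link $j\to i$ with $d(i)=d(j)-1$. Row $i$ is now (5) with $h=h_{ij}$, contradicting Lemma 2(b). ∎

### 5.4. Plane curves

For sequences $u,v$ on a set of times, write $u\sim_qv$ if a nonzero polynomial of degree at most $q$ vanishes at every point $(u(t),v(t))$. For real sequences it can be taken real.

**Lemma 4.** *If $u\sim_qv$, $v\sim_qz$ and $v$ takes distinct values, then $u\sim_{q^2+q}z$.*

*Proof.* Let $P(U,V)$ and $Q(V,Z)$ be the two polynomials. Remove from $P$ its factors that depend only on $V$, which loses at most $q$ times. Now $P$ and $Q$ are coprime, so eliminating $V$ gives a nonzero polynomial in $(U,Z)$ of degree at most $q^2$. Multiply it by $U-u(t)$ for each lost time $t$. ∎

## 6. One window determines the view

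**Theorem 1 (One window determines the view).** *There is $T=T(r,\Delta,R)$ such that for every $\kappa>0$ there is $\delta>0$ with the following property. Let $0<\alpha\le\delta$. Let $X,Y$ be $\delta$-models over $S$ that fit the same data on the same window, with $X$ being $\kappa$-good. Then $w(X)\le w(Y)$. If $w(X)=w(Y)$, their graphs are isomorphic.*

We first prove a version with infinitesimal $\alpha$ and infinite time. It is in the spirit of the uniqueness of minimal realizations [Son79]. The new point is that the conjugacy between two realizations preserves the graph.

### 6.1. The graph is preserved between formal models

Let $\mathbb K$ be an algebraically closed valued field, and let $0\ne\alpha\in\mathfrak m$. A *formal model* has a graph as in Definition 1. Its maps and couplings are polynomials over $\mathcal O$ of degree at most $r$ with admissible residues. Its states $x_i(t)\in\mathcal O$, $t\ge0$, satisfy (1) at node $i$ modulo $\alpha^{L-d(i)}\mathfrak m$.

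Two formal models *agree* if $x_s(t)\equiv y_s(t)$ modulo $\alpha^L\mathfrak m$ for all $s\in S$ and all $t$. A formal model is *generic* if each nonzero polynomial over $\mathbf k$ vanishes at $\bar x(t)$ for only finitely many $t$.

**Proposition 1.** *If $X$ is generic and agrees with $Y$, then $w(X)\le w(Y)$. In case of equality, $Y$ is generic, and there is a graph isomorphism $\pi$ such that each sequence $(\bar x_i(t),\bar y_{\pi(i)}(t))$ lies on a plane algebraic curve.*

*Proof.* **Step 1: variations.** Let $\mathcal U$ be an ultrafilter on the times, let $\mathbb K^*=\mathbb K^{\mathbb N}/\mathcal U$, and take $\hat{\mathbb K}$ from Lemma 1. For a sequence $z(t)$, let $z^*(\tau)$ be the class of $(z(t+\tau))_t$, and put $z^*=z^*(0)$. The starred states satisfy the same equations as the original ones. The coordinates of $\bar x^*$ are algebraically independent over $\mathbf k$.

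We use two principles.

- **(A)** A congruence between starred quantities that holds for every $\mathcal U$ holds for all large $t$.
- **(B)** If a tuple $\bar z^*$ is algebraically dependent over $\mathbf k$ for every $\mathcal U$, then one nonzero polynomial vanishes at $\bar z(t)$ for all large $t$.

Principle (A) holds because every infinite set belongs to some $\mathcal U$. If (B) failed, the sets $\{t:P(\bar z(t))\ne0\}$ with $P\ne0$ would all be infinite. They are closed under finite intersections, so they would all belong to one $\mathcal U$.

Let $\mathfrak D$ be the set of derivations of $\hat{\mathbb K}$ over $\mathbb K$ that preserve $\mathcal O$ and $\mathfrak m$. It is an $\mathcal O$-module closed under commutators. By Lemma 1, it contains elements whose matrix of values at $x^*$ is the identity modulo $\mathfrak m$. Inverting this matrix gives $D_j\in\mathfrak D$ with $D_jx_j^*=1$ and $D_jx_i^*=0$ for $i\ne j$.

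Let $F_X(t)$ be the Jacobian matrix of the right side of (1) for $X$. Put $\Lambda_X=\operatorname{diag}(\alpha^{d(i)})$. A link $j\to i$ has $d(j)\le d(i)+1$. So $J_X=\Lambda_XF_X\Lambda_X^{-1}$ has entries in $\mathcal O$, and its residue is the matrix $J(\bar x(t))$ of Lemma 3. For $D\in\mathfrak D$, differentiating the equations gives

$$\Lambda_XDx^*(\tau+1)\equiv J_X^*(\tau)\,\Lambda_XDx^*(\tau)\pmod{\alpha^L\mathfrak m}. \tag{6}$$

The same holds for $Y$.

Choose pairs $(s,\tau)$ that index a basis among the rows in Lemma 3 for $X$. Let $\Omega_X(t)$ consist of the corresponding rows of $J_X(t+\tau-1)\cdots J_X(t)$, and define $\Omega_Y(t)$ with the same pairs. As $X$ is generic, $\Omega_X(t)$ is invertible over $\mathcal O$ for large $t$. The models agree, so (6) yields

$$\Lambda_XDx^*\equiv B^*\Lambda_YDy^*\pmod{\alpha^L\mathfrak m},\qquad B(t)=\Omega_X(t)^{-1}\Omega_Y(t). \tag{7}$$

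The matrices $B(t)$ have entries in $\mathcal O$ and do not depend on $\mathcal U$ or $D$. The same relation holds at every shifted time $\tau$.

**Step 2: weights.** Suppose that, for some $m\le L$, the model $X$ has more nodes of depth at most $m$ than $Y$. Then some combination $D=\sum_{d(i)\le m}a_iD_i$ annihilates all $y_l^*$ with $d(l)\le m$. We scale it so that all $a_i\in\mathcal O$ and one of them equals $1$. By (7), $\Lambda_XDx^*$ has entries in $\alpha^m\mathfrak m$. Hence every $a_i=Dx_i^*$ lies in $\mathfrak m$, a contradiction. This proves $w(X)\le w(Y)$.

Assume equality from now on. Both models then have the same number of nodes at each depth, so $\det\Lambda_X=\det\Lambda_Y$. Let $W=(D_jy_l^*)_{l,j}$. By (7),

$$B^*\Lambda_YW=\Lambda_X(\mathrm{Id}+E),$$

where $E$ has entries in $\mathfrak m$. Taking determinants shows that $\det W$ is a unit. So the coordinates of $\bar y^*$ are algebraically independent over $\mathbf k$. This holds for every $\mathcal U$, hence $Y$ is generic.

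**Step 3: the conjugacy.** We may now exchange $X$ and $Y$ in (7). This gives matrices $C(t)$ with $C_{lj}\in\alpha^{d(j)-d(l)}\mathcal O$ such that, for all $D\in\mathfrak D$,

$$Dy_l^*(\tau)\equiv\sum_jC_{lj}^*(\tau)\,Dx_j^*(\tau)\pmod{I_l},\qquad I_l=\alpha^{L-d(l)}\mathfrak m. \tag{8}$$

In particular $C_{lj}^*\equiv D_jy_l^*$ modulo $I_l$. By (A), $C(t)$ has entries in $\mathcal O$ and invertible residue for large $t$. Now take $D=D_j$, and compare (8) at $\tau=0,1$ by means of (6). For large $t$ we obtain

$$C(t+1)F_X(t)\equiv F_Y(t)C(t),\qquad\text{row } l \text{ modulo } I_l. \tag{9}$$

Let $\mathfrak D_0=\{D\in\mathfrak D:Dx^*=0\}$. If $D\in\mathfrak D_0$, then also $[D,D_j]\in\mathfrak D_0$. By (8), both send $y_l^*$ into $I_l$. All elements of $\mathfrak D$ preserve $I_l$, so

$$DC_{lj}^*\equiv D_jDy_l^*+[D,D_j]y_l^*\equiv0\pmod{I_l}. \tag{10}$$

We use (10) through the following criterion.

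- **(C)** Let $z(t)\in\mathcal O$. If $\mathfrak D_0z^*\subset\mathfrak m$ for every $\mathcal U$, then $\bar z^*(\tau)$ is tame along the orbit $\bar x^*(\tau)$.

To prove (C), suppose that $\bar z^*$ is transcendental over $\mathbf k(\bar x^*)$. Some derivation over $\mathbf k$ then kills $\bar x^*$ and sends $\bar z^*$ to $1$. Lift it to $D$ and subtract $\sum_j(Dx_j^*)D_j$. The result lies in $\mathfrak D_0$ and sends $z^*$ to a unit, a contradiction. Hence (B) gives one nonzero polynomial that vanishes at all $(\bar x^*(\tau),\bar z^*(\tau))$, which proves (C).

**Step 4: nodes.** Let $f_l^Y$ denote the maps of $Y$. Taking residues in (9) gives

$$\bar C_{lj}(t+1)\,\bar f_j'(\bar x_j(t))=(\bar f_l^Y)'(\bar y_l(t))\,\bar C_{lj}(t). \tag{11}$$

Both derivatives are nonzero for large $t$. So the set of nonzero entries of $\bar C(t)$ is eventually constant. These entries are tame, by (10) and (C).

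If row $l$ had nonzero entries in columns $i\ne j$, then $\bar C_{lj}^*/\bar C_{li}^*$ would contradict Lemma 2(a). Since $\bar C$ is invertible, we can rename the nodes of $Y$ so that $\bar C$ is diagonal.

This renaming fixes $S$, because $Dy_s^*\equiv Dx_s^*$. It preserves depth, because $\bar C_{lj}\ne0$ forces $d(j)\le d(l)$ and the sums of the depths agree. By (8) and Lemma 1, every derivation over $\mathbf k$ that kills $\bar x_i^*$ also kills $\bar y_i^*$. So these two elements are algebraically dependent. Principle (B) gives the required curve, after adding lines through finitely many initial points.

**Step 5: links.** Suppose $j\to i$ is a link of $X$ but not of $Y$. Then $d(i)<L$, so $I_i\subset\alpha\mathfrak m$. The off-diagonal entries of $C$ lie in $\mathfrak m$, and those of $F_X$ and $F_Y$ lie in $\alpha\mathcal O$. Entry $(i,j)$ of (9) therefore reads

$$C_{ij}(t+1)F_X(t)_{jj}+\alpha C_{ii}(t+1)\,\partial_2h_{ij}\equiv F_Y(t)_{ii}\,C_{ij}(t)\pmod{\alpha\mathfrak m}. \tag{12}$$

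For large $t$ the diagonal entries are units. So the ideal generated by $C_{ij}(t)$ and $\alpha$ is eventually a fixed ideal $\varpi\mathcal O$, with $\varpi\in\mathbb K$. By (10) and (C), the sequence

$$c=-\overline{(C_{ij}^*/\varpi)}\big/\bar C_{ii}^*$$

is tame. Divide (12) by $\varpi C_{ii}(t+1)$ and use (11) with $l=j=i$. This gives

$$c(\tau+1)\bar f_j'=\bar f_i'\,c(\tau)+\overline{(\alpha/\varpi)}\;\partial_2\bar h_{ij}$$

along $\bar x^*(\tau)$. If $\alpha/\varpi\in\mathfrak m$, then $c\ne0$, contradicting Lemma 2(a). Otherwise we may take $\varpi=\alpha$, contradicting Lemma 2(b).

Thus every link of $X$ is a link of $Y$. By symmetry, $Y$ has no more links than $X$, so the graphs coincide. ∎

### 6.2. Proof of Theorem 1

**Lemma 5.** *There is $q=q(r,\Delta,R)$, and for every $T_1$ there is $T=T(r,\Delta,R,T_1)\ge T_1$, with the following property. Let $X,Y$ be formal models defined and agreeing on $[0,T]$. Suppose that all minors of $\Phi(X)$ have nonzero residue. Then $w(X)\le w(Y)$. In case of equality:*

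1. *some graph isomorphism $\pi$ satisfies $\bar x_i\sim_q\bar y_{\pi(i)}$ on $[0,T]$ for all $i$;*
2. *each $\bar y_l$ takes distinct values on $[0,T_1]$.*

*Proof.* Let $(P_q)$ be the following statement. For some isomorphism $\pi$ and every $i$, the point $(\bar x_i(0),\bar y_{\pi(i)}(0))$ lies in a proper algebraic subset of $\mathbf k^2$ that is defined by at most $q$ equations of degree at most $q$ and is mapped into itself by $\bar f_i\times\bar f^Y_{\pi(i)}$.

This statement is first-order, and it implies item 1 for every $T$. In the equality case of Proposition 1 it holds for some $q$: take the Zariski closures of the orbits.

Suppose that, for each integer $m$, the weight inequality or $(P_m)$ has a counterexample with $T=m$. Take their ultraproduct. There are finitely many graphs, and admissibility is first-order. So we obtain agreeing formal models defined for all $t\ge0$. The first is generic, since by the condition on minors a polynomial with $p$ monomials vanishes at fewer than $p$ times. Proposition 1 and Łoś's theorem give a contradiction. Thus some $q$ works for all $T\ge q$.

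A coordinate of a generic model never repeats a residue, since it would then be preperiodic. So the same argument proves item 2 for large $T$. ∎

We now fix

$$q_1=q^2+q,\qquad q_2=q_1^2+q_1,\qquad T_1=(q_2+1)^2,$$

and take $T$ from Lemma 5.

Suppose Theorem 1 fails along a sequence $\delta\to0$. Pass to the algebraic closure of $\mathbb R^{\mathbb N}/\mathcal U$. There $\alpha\in\mathfrak m$, and the errors at node $i$ lie in $\alpha^{L-d(i)}\mathfrak m$. The residues of the maps and couplings are admissible, by compactness of $\mathcal F$ and $\mathcal H$. The residues of the minors have absolute value at least $\kappa$. This contradicts Lemma 5 and proves Theorem 1. ∎

## 7. The whole network is reconstructed

**Theorem 2.** *Fix $r,\Delta,R,M,\mathcal F,\mathcal H,K_0,\beta,\gamma$. There are positive constants $\alpha_0,\zeta_0,\delta,K_1$ and an algorithm, whose only inputs are $\alpha$ and the data (4), with the following property. Assume (i) and (ii), let $\lambda\in(0,1)$, and let*

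$$\alpha\le\alpha_0,\qquad\zeta\le\zeta_0,\qquad\xi\le\delta\alpha^{R+1},\qquad n\ge K_1\ln(2N/\lambda).$$

*Each statement below holds with probability at least $1-\lambda$, simultaneously for all choices of the noise.*

1. [Views] *Under (iii), the algorithm finds $G_s$ for every sensor $s$. It finds $G$ if the sensors resolve $G$.*
2. [Every graph] *Under (iv), it finds $G$.*
3. [Bursts] *Statement 1 holds without any mixing if the data consist of $n$ independent windows, each started with law $\nu$.*

*The algorithm uses $O(N^2n)$ arithmetic operations and comparisons.*

We first show that windows are usually good, then compare nodes of different models, and finally assemble the graph. Below, $K$ denotes constants independent of $N$, $\alpha$ and $\kappa$.

### 7.1. Most windows are good

Call $(S,t)$ *bad* if the true model over $S$ on $[t,t+T]$ is not $\kappa$-good. Put $g=\lceil2\gamma^{-1}\ln(1/\kappa)\rceil$.

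**Lemma 6.** *There are $K,\beta'>0$ with the following property. Let $0<\kappa<1$, $\alpha\le\kappa/K$, $\zeta\le\kappa^2$ and $\eta=K\kappa^{\beta'}$. Under (iii), any $p$ pairs $(S,t)$ with times pairwise at least $g$ apart are all bad with probability at most $\eta^p$. Under (iv), it suffices that any two have times at least $g$ apart or disjoint views.*

*Proof.* Evaluate a minor of the library matrix along the uncoupled orbit of a point $Z$. This gives a polynomial $W(Z)$ of bounded degree. Let its rows be the times $t_1<\dots<t_m$, and let its columns have exponent vectors $e_1<\dots<e_m$ in lexicographic order.

The term of a permutation $\pi$ has leading exponent $\sum_ar^{t_a}e_{\pi(a)}$. By the rearrangement inequality, only the identity attains the maximum. So the leading coefficient of $W$ is, up to sign, a product of powers of leading coefficients of the $f_i$. It is bounded away from zero on $\mathcal F$.

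Write $W=a(Z_2,\dots)Z_1^e+\cdots$, skipping variables that do not occur. If $|a|\ge\sqrt\kappa$ and $|W|\le\kappa$, then $Z_1$ is within $\kappa^{1/(2e)}$ of one of $e$ complex roots. Induction on the number of variables gives $\nu(|W|\le3\kappa)\le K\kappa^{\beta'}$ for some $\beta'\in(0,1]$.

The minors of the true model differ from the values $W(x(t))$ by $O(\alpha)$. So a bad pair has $\min_W|W(x(t))|\le2\kappa$. Choose $\psi$ equal to $1$ on this set and to $0$ where $\min_W|W|\ge3\kappa$, with $\|\psi\|\le K/\kappa$. Now apply (3). ∎

Put $Q=3b^6$. Since $g\eta\to0$ as $\kappa\to0$, we can fix $\kappa$ so that

$$\eta\le2^{-8},\qquad(b^2+1)\big((g+1)\eta\big)^{1/(2Q)}\le\tfrac12. \tag{13}$$

We set $\zeta_0=\kappa^2$.

### 7.2. Hidden nodes are recognized by their trajectories

A *certificate* for $(S,t)$ is a $\kappa$-good $\delta$-model of weight $w(G_S)$ that fits the data on $[t,t+T]$. By Theorem 1, its graph is isomorphic to $G_S$, even if $(S,t)$ is bad. Its hidden states need not be close to the true ones, so we compare them through algebraic dependence.

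For real sequences $u,v$, put

$$\rho_q(u,v)=\min_P\Big(\sum_tP(u(t),v(t))^2\Big)^{1/2},$$

where $P$ has degree at most $q$ and a unit coefficient vector. This function is continuous, and it vanishes exactly when $u\sim_qv$.

For a certificate $Y$, let $\pi_Y$ be an isomorphism onto $G_S$ that minimizes $\max_l\rho_q(y_l,x_{\pi_Y(l)})$ on its window. Here $x$ is the true trajectory. These maps are used only in the analysis.

**Lemma 7.** *There is $\theta>0$ such that the following holds for all small $\delta$, provided $\alpha\le\delta$ and the true models are fitting $\delta$-models. Let $Y,Y'$ be certificates for $(S,t)$ and $(S',t')$, with $|t-t'|\le1$. Let $l\in Y$ and $l'\in Y'$, with $\pi_{Y'}(l')\in G_S$. Then*

$$\pi_Y(l)=\pi_{Y'}(l')\iff\rho_{q_1}(y_l,y'_{l'})\le\theta,$$

*where $\rho_{q_1}$ is computed on the first $T_1$ common times.*

*Proof.* Take any sequence of such situations with $\delta\to0$, and pass to limits along an ultrafilter. Apply Lemma 5 to each certificate and its true model. The minima defining $\pi_Y$ and $\pi_{Y'}$ tend to zero. So each limiting certificate sequence is related by $\sim_q$ to the corresponding true sequence.

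The limiting true sequences take distinct values on the $T_1$ times considered. So do the certificate sequences, by Lemma 5 applied to a certificate and itself.

If $\pi_Y(l)=\pi_{Y'}(l')$, Lemma 4 gives $\bar y_l\sim_{q_1}\bar y'_{l'}$. Hence $\rho_{q_1}$ tends to zero.

Otherwise $\pi_{Y'}(l')=\pi_Y(j)$ for some $j\ne l$, and $\bar y_j\sim_{q_1}\bar y'_{l'}$. If $\rho_{q_1}(y_l,y'_{l'})$ tended to zero, Lemma 4 would give $\bar y_l\sim_{q_2}\bar y_j$ on $T_1$ times. A minor of $\Phi(Y)$ would then tend to zero, which is impossible.

So for small $\delta$ the values in the second case exceed some $\theta>0$. After decreasing $\delta$, the values in the first case are at most $\theta$. ∎

We fix $\delta$ as in Theorem 1 and Lemma 7. Then we fix $\alpha_0\le\delta$ so that Lemma 6 applies and the true models are $\delta$-models.

### 7.3. Proof of Theorem 2

Put $H=\lfloor(n-T)/g\rfloor$. For a sensor $s$, let $S(s)$ be the set of sensors $s'$ such that $G_s$ and $G_{s'}$ share a node. It has at most $b^2$ elements.

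**Finding the views.** Given $S$, search all windows for $\kappa$-good fitting $\delta$-models, and keep one of largest weight. By Theorem 1, its graph is $G_S$ as soon as one pair $(S,t)$ is not bad.

Do this first for all sets of one or two sensors. A view contains every path of length at most $L$ to each of its sensors, so this reveals the sets $S(s)$. Then do it for the sets $S(s)$. By Lemma 6, the failure probability is at most $2N^2\eta^H$. For independent bursts, each window is bad with probability at most $\eta$, and the bound is $2N^2\eta^n$.

The signature of each node of $G_s$ can be read from $G_{S(s)}$. By (ii), every node and every link of $G$ lies in some $G_s$. If the sensors resolve $G$, naming the nodes by their signatures yields $G$. This proves statements 1 and 3.

**Choosing the windows.** For $0\le m<H$, call the cell $(s,m)$ *open* if $(S(s),t)$ has a certificate for every $t\in[mg,(m+1)g]$. The algorithm can check this, since it now knows the weights. A closed cell contains a bad pair.

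We look for heights $m(s)$ such that every cell $(s,m(s))$ is open and $|m(s)-m(s')|\le1$ for $s'\in S(s)$. We follow the construction of Lipschitz surfaces in [DDG+10]. Consider paths that start at height $0$, stay at nonnegative heights, and use two kinds of steps:

- up, from a closed cell $(s,m)$ to $(s,m+1)$;
- down, from $(s,m)$ to $(s',m-1)$ with $s'\in S(s)$.

Suppose no path reaches height $H$. Let $m(s)$ be the greatest height reached above $s$. Then $(s,m(s))$ is open, and $m(s')\ge m(s)-1$ for $s'\in S(s)$. The relation $s'\in S(s)$ is symmetric, so these heights are as required.

If height $H$ is reached, it is reached by a self-avoiding path of some length $\ell\ge H$. This path steps up from at least $\ell/2$ distinct closed cells. Say that two cells *conflict* if their heights differ by at most one and their views $G_{S(s)}$, $G_{S(s')}$ meet. A cell conflicts with at most $Q$ cells, itself included. So we can select at least $\ell/(2Q)$ of these closed cells without conflicts.

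Each selected cell contains a bad pair at one of its $g+1$ times. There are at most $N(b^2+1)^\ell$ paths of length $\ell$. By (iv), Lemma 6 and (13), height $H$ is reached with probability at most

$$\sum_{\ell\ge H}N(b^2+1)^\ell\big((g+1)\eta\big)^{\ell/(2Q)}\le N2^{1-H}.$$

**Assembling the graph.** For each sensor $s$ and each $t\in[m(s)g,(m(s)+1)g]$, choose a certificate for $(S(s),t)$. Keep the part that is the view of $s$, and call it the piece $(s,t)$.

Use the test of Lemma 7 to identify nodes of the pieces $(s,t)$ and $(s,t+1)$. Do the same for the pieces $(s,t)$ and $(s',t)$ with $s'\in S(s)$. The lemma applies because $G_{s'}\subset G_{S(s)}$.

The maps $\pi_Y$ send the pieces onto the views $G_s$, which cover $G$. Identified nodes have the same image. Conversely, let nodes in pieces of $s$ and $s'$ have the same image. Then $s'\in S(s)$, so the two time intervals intersect, and a chain of identifications joins the two nodes. Hence the quotient graph is $G$.

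The total failure probability is at most $2N^2\eta^H+N2^{1-H}$. This is below $\lambda$ when $K_1$ is large.

Finally, each search for a model and each comparison is a semialgebraic problem of size independent of $N$. Each takes a bounded number of operations [BPR06], and there are $O(N^2n)$ of them. ∎

### 7.4. Hyperbolic logistic networks satisfy the assumptions

**Proposition 2.** *Let $f_i(x)=a_ix(1-x)$ with $a_i\in[5,6]$, and let $M=[-\frac1{40},\frac{41}{40}]$. For small $\alpha$, every network satisfying (i) and (ii) has an invariant measure for which (iv) holds with $\zeta=O(\alpha)$. All constants are independent of $N$.*

*Proof.* The inverse branches are $\phi_i^\pm(u)=\frac12\pm\sqrt{\frac14-u/a_i}$. They preserve $[0,1]$, and their derivatives are at most $\frac12$ in absolute value on $[-\frac1{20},\frac{21}{20}]$. Take independent fair signs $\sigma_i(t)$. For small $\alpha$, the right side of

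$$x_i(t)=\phi_i^{\sigma_i(t)}\Big(x_i(t+1)-\alpha\sum_jA_{ij}h_{ij}(x_i(t),x_j(t))\Big) \tag{14}$$

is a contraction on $M$-valued arrays in the supremum norm. Its fixed point is a stationary trajectory of (1). It is uniformly within $O(\alpha)$ of the fixed point for $\alpha=0$.

Let $\nu$ be the law of the uncoupled state, which is a product measure. On $[0,1]$, the two branches have images at least $\frac13$ apart and derivatives at least $\frac16$ in absolute value. So $\nu_i(I)\le K_0|I|^\beta$ with $\beta=\ln2/\ln6$.

The uncoupled state of node $i$ at time $t$ is within $2^{-g}$ of a function of $\sigma_i(t),\dots,\sigma_i(t+g-1)$. Replacing the states by these functions changes each test by $O(\alpha+2^{-g})\|\psi_a\|$. It also makes the tests in (iv) independent. This gives (3). ∎

## 8. Noise measurement case

### 8.1. The views are robust against random noise

**Theorem 3.** *Assume (i)–(iii), with $\alpha\le\alpha_0$ and $\zeta\le\zeta_0$. Let the $z_s(t)$ be independent of each other and of the trajectory, with a common known law of bounded support. If $n\ge K_2\ln(2N/\lambda)$, then with probability at least $1-\lambda$ one can find every view $G_s$, and also $G$ if the sensors resolve it. The constant $K_2$ depends on $\alpha$ and the noise law, but not on $N$.*

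*Proof.* Fix $S$, and take $H'$ windows spaced by $g+T+1$. By Lemma 6, the probability that at least a quarter are bad is at most $2^{H'}\eta^{H'/4}\le2^{-H'}$. Let $\mu_S$ be the empirical law of the noiseless sensor windows, a measure on $M^{|S|(T+1)}$.

By compactness, there is $p$ with the following property. Two probability measures on this cube whose moments up to degree $p$ differ by at most $2/p$ are at Prokhorov distance less than $\min(\delta\alpha^L,\frac15)$, for the supremum metric.

The operator $P\mapsto\mathbb EP(\cdot+z)$ is unipotent on polynomials of degree at most $p$. So each monomial of a noiseless window has a bounded unbiased estimator. The windows are disjoint. Hence Hoeffding's inequality, conditionally on the trajectory, gives all these moments of $\mu_S$ within $1/p$, outside an event of probability exponentially small in $H'$.

Choose a finitely supported probability measure on the cube that matches the estimates within $1/p$. More than half of its mass lies within $\delta\alpha^L$ of noiseless windows that are not bad. Treat each atom as data and find a heaviest good fitting model. By Theorem 1, the graph that receives more than half of the mass is $G_S$. A union bound over the sets $S$ used in Section 7.3 finishes the proof. ∎

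### 8.2. The length and the noise level are optimal

**Proposition 3.** *Consider the networks of Proposition 2 with couplings $h(x,y)=y$.*

1. *Let $N=pL$. A deterministic method that, on every such network, succeeds with positive probability against all noise of size $\xi>0$ needs*
$$n+1\ge\frac{\ln(p/e)}{\ln(2+|M|/\xi)}.$$
2. *If $\xi\ge\alpha^{R+1}$, two different graphs can produce identical data for all time.*
3. *If couplings within $O(\alpha)$ of (2) are also allowed, two different graphs can produce identical noiseless data.*

*Proof.* 1. Take a directed path on which every $L$-th node, including the last, is a sensor. The $p!$ orderings of the sensors give different graphs. Rounding to multiples of $\xi$ is an allowed noise. It leaves at most $(2+|M|/\xi)^{p(n+1)}$ possible data sets, and this number must be at least $p!\ge(p/e)^p$.

2. Take the path $L\to R\to\dots\to0$ with sensors $0$ and $L$. Compare it with the same path without the link $L\to R$, using the same signs in (14). Let $e_i$ be the supremum over time of the difference at node $i$. Then (14) gives $e_L=0$, $e_R\le2\alpha$, and $e_i\le\alpha e_{i+1}$ for $i<R$. So $e_0\le2\alpha^{R+1}$, and the average of the two signals is valid data for both graphs.

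3. Take the links $1\to0$ and $2\to0$, with sensor $0$. Fix $c\ne0$ and put $u=x_1+c\alpha x_2$. Then

$$x_0(t+1)=f_0(x_0)+\alpha u+\alpha(1-c\alpha)x_2,\qquad u(t+1)=f_1(u-c\alpha x_2)+c\alpha f_2(x_2).$$

This is a network of the form (1) with the same signal $x_0$ and an extra link $2\to1$. The coupling on that link is $c\big(f_2(y)-yf_1'(x)\big)+O(\alpha)$. ∎

## 9. Conclusions

For weakly coupled chaotic polynomial maps, hiding most of the nodes does not change how the length of the time series must grow with the network size. A logarithmic number of noisy samples determines how many nodes are hidden and how all nodes are linked. The cost is precision, since each further step away from the sensors requires a factor $\alpha$ less adversarial noise.

The result has limits. The constants come from compactness and are not explicit, and $\alpha_0$ depends on $R$ and $\Delta$. The search over models is polynomial in $N$, but it is not a practical substitute for a convex program. We recover the graph and make no claim about the hidden maps, which depend on a choice of coordinates. Finally, we have verified the mixing assumptions for repellers, but not for the physical measures of logistic attractors.

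## References

[AS93] F. Albertini and E. D. Sontag. For neural networks, function determines form. *Neural Networks*, 6:975–990, 1993.

[BPR06] S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2nd edition, 2006.

[BS24] T. Berry and T. Sauer. Reconstruction of network dynamics from partial observations. arXiv:2404.13088, 2024.

[DDG+10] N. Dirr, P. W. Dondl, G. R. Grimmett, A. E. Holroyd and M. Scheutzow. Lipschitz percolation. *Electron. Commun. Probab.*, 15:14–21, 2010.

[GBS18] J. Guan, T. Berry and T. Sauer. Limits on reconstruction of dynamical networks. arXiv:1804.07395, 2018.

[GW08] J. Gonçalves and S. Warnick. Necessary and sufficient conditions for dynamical structure reconstruction of LTI networks. *IEEE Trans. Automat. Control*, 53:1670–1674, 2008.

[GWZH26] Z. Gong, X. Wu, M. Zhou and H. Huang. Structural inference under hidden agents. arXiv:2609.18045, 2026.

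[HCPT19] H. Haehne, J. Casadiego, J. Peinke and M. Timme. Detecting hidden units and network size from perceptible dynamics. *Phys. Rev. Lett.*, 122:158301, 2019.

[HK77] R. Hermann and A. J. Krener. Nonlinear controllability and observability. *IEEE Trans. Automat. Control*, 22:728–740, 1977.

[Jol12] R. Joly. Observation and inverse problems in coupled cell networks. *Nonlinearity*, 25:657, 2012.

[Kap42] I. Kaplansky. Maximal fields with valuations. *Duke Math. J.*, 9:303–321, 1942.

[Mil06] J. Milnor. On Lattès maps. In *Dynamics on the Riemann Sphere*. European Mathematical Society, 2006.

[MM75] A. Meir and J. W. Moon. Relations between packing and covering numbers of a tree. *Pacific J. Math.*, 61:225–233, 1975.

[MS14] A. Medvedev and T. Scanlon. Invariant varieties for polynomial dynamical systems. *Ann. of Math.*, 179:81–177, 2014.

[PRS23] T. Pereira, E. Roque dos Santos and S. van Strien. Robust reconstruction of sparse network dynamics. arXiv:2308.06433, 2023.

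[SLWD14] R.-Q. Su, Y.-C. Lai, X. Wang and Y. Do. Uncovering hidden nodes in complex networks in the presence of noise. *Sci. Rep.*, 4:3944, 2014.

[Son79] E. D. Sontag. *Polynomial Response Maps*. Springer, 1979.

[STW18] H. Schaeffer, G. Tran and R. Ward. Extracting sparse high-dimensional dynamics from limited data. *SIAM J. Appl. Math.*, 78:3279–3295, 2018.

[Tak81] F. Takens. Detecting strange attractors in turbulence. In *Dynamical Systems and Turbulence, Warwick 1980*, pages 366–381. Springer, 1981.

[Tyl26] M. Tyloo. Network reconstruction in consensus algorithms with hidden agents. arXiv:2604.05709, 2026.

[VH24] R. Vizuete and J. M. Hendrickx. Nonlinear network identifiability with full excitations. arXiv:2405.07636, 2024.

[WLG16] W.-X. Wang, Y.-C. Lai and C. Grebogi. Data based identification and prediction of nonlinear and complex dynamical systems. *Phys. Rep.*, 644:1–76, 2016.
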